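\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}

\title{On the Optimal $\varepsilon$-Admissibility of Minimax Estimators\\ in the Poisson Sequence Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how close to admissible a minimax estimator of $d\geq 2$ Poisson means can be on an $\mathcal{L}^{1}$-ball. The loss is the Kullback--Leibler divergence, and minimaxity refers to the whole orthant. For $B\geq 1$, the infimum of $\varepsilon$ for which such an estimator is $\varepsilon$-admissible on $\{\sum_i\theta_i\leq Bd\}$ is
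\[
d^{-d/2}\,B^{1-(1+1/\sqrt{6})d}\,\e^{\mathrm{O}(d)},
\]
uniformly in $d$ and $B$. A single Bayes estimator, which does not depend on $B$, attains this order. If the maximum risk may be as large as $\rho d$ for a fixed $\rho\geq 1/2$, the optimal value at $B=1$ is $d^{-\rho d}\e^{\mathrm{O}(d)}$. The earlier bound at $B=1$, obtained by Yano and Komaki for a James--Stein type estimator, was $\mathrm{O}(1)$.

\medskip
\noindent\textit{MSC:} 62C15, 62C20, 62C10.

\noindent\textit{Keywords:} Bayes risk, birth and death process, decision theory, Kullback--Leibler loss, Poisson model.
\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_d)$ have the distribution $P_\theta=\otimes_{i=1}^{d}\mathrm{Po}(\theta_i)$, where $\theta$ is an unknown point of $\mathbb{R}_+^d=[0,\infty)^d$. An action $a\in\mathbb{R}_+^d$ incurs the Kullback--Leibler loss
\[
L(\theta,a)=\sum_{i=1}^{d}\ell(\theta_i,a_i),\qquad \ell(s,t)=s\log\frac{s}{t}-s+t .
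\]
Write $\cD$ for the set of all estimators and $R(\theta,\delta)$ for the risk of $\delta\in\cD$. For a subset $\Theta$ of $\mathbb{R}_+^d$, the quantity
\[
\cR(\Theta,\delta)=\sup_{\tilde\delta\in\cD}\inf_{\theta\in\Theta}[R(\theta,\delta)-R(\theta,\tilde\delta)]
\]
measures by how much $\delta$ can be improved at all points of $\Theta$ at once. It is the infimum of $\varepsilon$ for which $\delta$ is $\varepsilon$-admissible on $\Theta$.

\citet{YK} proposed $\cR(\Theta,\delta)$ as a way to rank estimators that share the minimax rate and are built without full knowledge of $\Theta$. Their first example is the present model with $\Theta=\Theta_1$, where
\[
\Theta_B=\Big\{\theta\in\mathbb{R}_+^d:\sum_{i=1}^{d}\theta_i\leq Bd\Big\}.
\]
They showed that $\cR(\Theta_1,\cdot)$ has order $d$ for the Bayes estimator based on Jeffreys' prior, and is $\mathrm{O}(1)$ for the James--Stein type estimator of \citet{K04}. We ask how far the second bound can be improved.

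The question needs a condition that keeps the estimator from relying on the constraint, because any constant estimator with its value in $\Theta$ has $\cR(\Theta,\delta)=0$. We require the risk to remain under control when the constraint is false:
\[
\cD_\rho=\Big\{\delta\in\cD:\sup_{\theta\in\mathbb{R}_+^d}R(\theta,\delta)\leq\rho d\Big\}.
\]
The minimax risk on $\mathbb{R}_+^d$ is $d/2$ (Remark \ref{rem:minimax}), so $\cD_{1/2}$ is the class of minimax estimators. Both estimators studied by Yano and Komaki belong to $\cD_{0.52}$ (Remark \ref{rem:JS}).

Our main result is that, uniformly in $d\geq2$ and $B\geq1$,
\begin{align}\label{eq:main}
\inf_{\delta\in\cD_{1/2}}\cR(\Theta_B,\delta)=d^{-d/2}\,B^{1-\gamma d}\,\e^{\mathrm{O}(d)},
\qquad \gamma=1+\frac{1}{\sqrt6}.
\end{align}
The lower bound assumes no symmetry or smoothness, and it covers estimators that depend on $B$. The upper bound is attained for all $B$ by one Bayes estimator. We also show that the infimum of $\cR(\Theta_1,\delta)$ over $\cD_\rho$ is $d^{-\rho d}\e^{\mathrm{O}(d)}$ for each fixed $\rho\geq1/2$.

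In the setting of Yano and Komaki, the bound $\mathrm{O}(1)$ can thus be replaced by one that decays faster than any exponential, and the coefficient of $\log d$ in the best exponent is exactly the maximum risk allowed. This effect comes from the boundary of the orthant and does not occur in the corresponding Gaussian problem (Remark \ref{rem:Gauss}). When $d$ is fixed and the ball grows, the best decay is polynomial with an irrational exponent. For $d=2$ it is $B^{-1-2/\sqrt6}$.

To our knowledge, the bounds of \citet{YK} are the only earlier results on $\cR(\Theta_B,\delta)$ in this model. \citet{Chatterjee} and \citet{CGZ} study a ratio version of approximate admissibility for Gaussian means. For Poisson prediction, \citet{K06} gives proper priors that improve on Jeffreys' prior, and \citet{Li} and \citet{LK} give procedures whose risk is within a factor $1.04$ of the minimax lower bound. The constant $1+1/\sqrt6$ was found by \citet{K12} as the parameter of an asymptotically minimax Dirichlet prior for multinomial prediction away from the boundary of the simplex.

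Our proofs borrow several ideas. The lower bound mixes two priors, as in the restricted Bayes problem of \citet{HL}, and includes a two-point argument in the manner of \citet{BL}. Its main step moves the prior along a diffusion and bounds the growth of a relative entropy by the risk. The use of Markov processes in admissibility is due to \citet{Brown} and, for Poisson means, to \citet{Johnstone}. Relations between relative entropy and the loss $\ell$ are studied by \citet{AW}. Our estimator modifies an add-constant rule at small counts, as \citet{BS} did for multinomial models, and then shrinks it by a function of the total count, as in \citet{CZ} and \citet{K04}.

Section \ref{sec:pre} collects notation and two formulas. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} constructs the estimator. Section \ref{sec:disc} discusses the scope of the results. Two calculations are placed in the appendices.

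\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Throughout, $d\geq2$, $B\geq1$, and $\rho\geq1/2$. We put
\[
m=Bd,\qquad \kappa=\gamma d-1>1.8 .
\]
The letters $C$ and $c$ denote positive constants that depend at most on $\rho$ and may change from line to line. We write $\mathbb{N}=\{0,1,\ldots\}$, $|y|=\sum_iy_i$ for $y\in\mathbb{R}_+^d$, $Z=|X|$, and $e_i$ for the $i$th unit vector. The positive and negative parts of a number $s$ are $s_+$ and $s_-$.

For a finite measure $\Pi$ on $\mathbb{R}_+^d$, let $\|\Pi\|$ be its total mass, and let
\[
R(\Pi,\delta)=\int R(\theta,\delta)\dd\Pi,\qquad
p_\Pi(x)=\int P_\theta(x)\dd\Pi,\qquad
\delta_{\Pi,i}(x)=\frac{(x_i+1)p_\Pi(x+e_i)}{p_\Pi(x)},
\]
with $0/0=0$. The posterior mean $\delta_\Pi$ minimizes $R(\Pi,\cdot)$. We write $\KL(p\|q)=\sum_xp(x)\log\{p(x)/q(x)\}$ for a probability $p$ and a positive function $q$, which need not sum to one. We shall use the elementary inequalities
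\begin{gather}
L(\theta,a)\geq\ell(|\theta|,|a|),\qquad \ell(s,t)\leq (s-t)^2/t,\label{eq:elem}\\
ab\leq \e^{a}-1-a+\ell(1+b,1)\qquad(a\in\mathbb{R},\ b\geq-1).\label{eq:Fenchel}
\end{gather}

\subsection{A dual formula for $\varepsilon$-admissibility}

Lemma 2.2 of \citet{YK} bounds $\cR$ by the Bayes regret under any prior. A standard minimax argument shows that the best prior gives equality.

\begin{lem}\label{lem:dual}
For $\delta\in\cD_\rho$,
\[
\cR(\Theta_B,\delta)=\min_\Pi\,[R(\Pi,\delta)-R(\Pi,\delta_\Pi)]=\min_\Pi\sum_xp_\Pi(x)L(\delta_\Pi(x),\delta(x)),
\]
where $\Pi$ ranges over the probability measures on $\Theta_B$.
\end{lem}
\begin{proof}
The second equality follows by taking the posterior expectation of $L(\theta,\delta)-L(\theta,\delta_\Pi)$. In the first, ``$\leq$'' holds because an infimum is at most an average.

For the converse, let $\cD'$ be the convex set of estimators whose coordinates are bounded and bounded away from zero. Their risks are continuous, and the risk of $\delta$ is bounded and lower semicontinuous. Hence $R(\Pi,\delta)-R(\Pi,\tilde\delta)$ is concave in $\tilde\delta\in\cD'$, and is affine and lower semicontinuous in $\Pi$, which ranges over a weakly compact convex set. Under these conditions, the minimax theorem of \citet{Fan} allows $\sup_{\tilde\delta\in\cD'}$ and $\min_\Pi$ to be interchanged. Finally, $\inf_{\cD'}R(\Pi,\cdot)=R(\Pi,\delta_\Pi)$, because adding $1/n$ to each coordinate of $\delta_\Pi$ increases the loss by at most $d/n$.
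\end{proof}

\subsection{The risk of a single coordinate}

Let $Y\sim\mathrm{Po}(\lambda)$. For a positive function $\phi(x)=x+A(x)$ on $\mathbb{N}$ with $A$ bounded, let $r_\phi(\lambda)=\E\,\ell(\lambda,\phi(Y))$. With the digamma function $\psi$, define
\[
D_\phi(0)=\phi(0)-\tfrac12,\qquad D_\phi(x)=A(x)-\tfrac12+x\{\psi(x)-\log\phi(x-1)\}\quad(x\geq1).
\]

\begin{lem}\label{lem:risk}
We have
\begin{align}\label{eq:unbiased}
r_\phi(\lambda)=\frac12+\E D_\phi(Y)-\lambda\int_\lambda^\infty\frac{\e^{-y}}{y}\dd y,
\end{align}
where the last term is zero at $\lambda=0$. Moreover, with $F(a)=(a-1)^2/2-1/12$,
\begin{align}\label{eq:expansion}
D_\phi(x+1)=A(x+1)-A(x)+\frac{F(A(x))}{x}+\mathrm{O}(x^{-2})
\end{align}
as $x\to\infty$, uniformly over functions $A$ with a common bound.
\end{lem}
\begin{proof}
The functions $\E\psi(Y+1)$ and $\log\lambda+\int_\lambda^\infty y^{-1}\e^{-y}\dd y$ both have derivative $(1-\e^{-\lambda})/\lambda$, and their difference vanishes at infinity. They are therefore equal. The identity $\lambda\E f(Y)=\E[Yf(Y-1)]$ now gives (\ref{eq:unbiased}). For (\ref{eq:expansion}), use $\psi(x)=\log x-1/(2x)-1/(12x^2)+\mathrm{O}(x^{-4})$ and expand $\log[1+\{A(x)-1\}/(x+1)]$ to second order.
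\end{proof}

The number $\gamma$ is the larger root of $F$. Consequently, the risk $r_\gamma$ of the estimator $Y+\gamma$ satisfies
\begin{align}\label{eq:rgamma}
|r_\gamma(\lambda)-1/2|\leq C(1+\lambda)^{-2}.
\end{align}

\begin{rem}\label{rem:minimax}
Under independent gamma priors with shape $\gamma$ and scale $t$, the Bayes estimator is $t(X_i+\gamma)/(1+t)$. Its Bayes risk is $d\{\E r_\gamma(\theta_1)-\gamma\ell(t,1+t)\}$, which tends to $d/2$ as $t\to\infty$. Together with Theorem \ref{thm:risk} below, this confirms that the minimax risk on $\mathbb{R}_+^d$ is $d/2$.
\end{rem}

\section{Lower bound for the $\mathcal{L}^1$-constraint parameter space}\label{sec:lower}

\subsection{Main result for arbitrary estimators}

\begin{thm}\label{thm:lower}
Let $d\geq2$, $B\geq1$, and $\rho\geq1/2$. Every $\delta\in\cD_\rho$ satisfies
\[
\cR(\Theta_B,\delta)\geq d^{-\rho d}\,B^{1-\gamma d}\exp\big[-Cd\{1+(\rho-1/2)B\}\big],
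\]
where $C$ depends only on $\rho$.
\end{thm}

The proof compares two bounds on the tail of a marginal distribution. If $\delta$ is nearly Bayes for a prior on $\Theta_B$, that prior gives almost no probability to large total counts. On the other hand, a Bayes estimator with nearly minimax risk must have a marginal distribution with a heavy tail.

\subsection{Proof of the theorem}

Fix an integer $K\geq4$, depending only on $\rho$, such that $\ell(K,2)\geq4\rho$. Let $\mathcal{T}=\{x\in\mathbb{N}^d:|x|\geq3Km\}$.

For $t>0$, let $T_t$ be the Markov kernel on $\mathbb{R}_+^d$ that sends $\theta$ to $\theta'$ as follows. Independently for each $i$, draw $N_i\sim\mathrm{Po}(\theta_i/t)$, and then draw $\theta_i'$ from the gamma distribution with shape $\gamma+N_i$ and scale $t$. Up to scaling, this is the transition kernel of $d$ independent squared Bessel processes of dimension $2\gamma$.

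Call a finite measure \emph{regular} if all its moments are finite and it gives positive mass to $(0,\infty)^d$. For a regular measure $\widetilde\Pi$, we abbreviate $p_{\widetilde\Pi}$ and $\delta_{\widetilde\Pi}$ to $\tilde p$ and $\tilde\delta$. In the next three lemmas, $\Pi$ is a probability measure on $\Theta_B$ and $p_1=p_{\Pi T_1}$. The lemmas are proved in Subsection \ref{subsec:lemmas}.

\begin{lem}\label{lem:tail}
If $\delta\in\cD_\rho$ and $R(\Pi,\delta)-R(\Pi,\delta_\Pi)\leq\varepsilon$, then $p_\Pi(\mathcal{T})\leq8\varepsilon$.
\end{lem}

\begin{lem}\label{lem:short}
There is a measure $Q_1$, with finite moments and $\|Q_1\|\leq\log d+C$, such that every regular $\widetilde\Pi\geq\Pi$ satisfies
\[
\KL(p_1\|\tilde p)\leq R(Q_1,\tilde\delta)+Cd .
\]
\end{lem}

\begin{lem}\label{lem:long}
There are a regular measure $Q_2$ with $\|Q_2\|\leq CB$, and a probability $p_2$ on $\mathbb{N}^d$ with $p_2(\mathcal{T})\geq1-1/(2m)$, such that every regular $\widetilde\Pi$ satisfies
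\[
\KL(p_2\|\tilde p)\leq\KL(p_1\|\tilde p)+R(Q_2,\tilde\delta)-\frac d2\|Q_2\|+(\kappa-1)\log B+Cd .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\varepsilon>\cR(\Theta_B,\delta)$. Lemma \ref{lem:dual} gives a probability $\Pi$ on $\Theta_B$ with $R(\Pi,\delta)-R(\Pi,\delta_\Pi)\leq\varepsilon$. Put $Q=Q_1+Q_2$ and $\widetilde\Pi=\Pi+\varepsilon Q$. We have $R(\widetilde\Pi,\tilde\delta)\leq R(\widetilde\Pi,\delta)$ and $R(\Pi,\tilde\delta)\geq R(\Pi,\delta)-\varepsilon$, so
\[
R(Q,\tilde\delta)\leq R(Q,\delta)+1\leq\rho d\|Q\|+1 .
\]
Adding the bounds of Lemmas \ref{lem:short} and \ref{lem:long} gives
\begin{align}\label{eq:KLupper}
\KL(p_2\|\tilde p)\leq\Omega:=\rho d\log d+(\kappa-1)\log B+Cd\{1+(\rho-1/2)B\}.
\end{align}

Define $u$ by $\e^{-u}=\varepsilon(8+\|Q\|)$. We claim that $u\leq\Omega+Cd$, and we may assume $u>0$. Then $\tilde p$ has total mass at most $2$, and $\tilde p(\mathcal{T})\leq\e^{-u}$ by Lemma \ref{lem:tail}. The log-sum inequality for the partition $\{\mathcal{T},\mathcal{T}^{\mathrm c}\}$ yields
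\[
\KL(p_2\|\tilde p)\geq p_2(\mathcal{T})u-\log4\geq\Big(1-\frac1{2m}\Big)u-\log4 .
\]
Thus $u\leq(1+1/m)(\Omega+\log4)$, and the claim follows from $\Omega/m\leq Cd$. Since $\log(8+\|Q\|)\leq\log B+Cd$, we obtain $\log(1/\varepsilon)\leq\Omega+\log B+Cd$. Let $\varepsilon$ decrease to $\cR(\Theta_B,\delta)$.
\end{proof}

\subsection{Proofs of lemmas}\label{subsec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
For $\theta\in\Theta_B\setminus\{0\}$, let $\theta'=Km\theta/|\theta|$. By (\ref{eq:elem}) and Markov's inequality,
\[
P_{\theta'}(|\delta|\leq2m)\leq\frac{\rho d}{m\,\ell(K,2)}\leq\frac14,\qquad P_{\theta'}(Z>2Km)\leq\frac12 .
\]
Since $P_\theta(x)/P_{\theta'}(x)\geq\{|\theta|/(Km)\}^{|x|}$, it follows that
\[
4P_\theta(|\delta|>2m)\geq\Big(\frac{|\theta|}{Km}\Big)^{2Km}\geq\Big(\frac{\e|\theta|}{3Km}\Big)^{3Km}\geq P_\theta(\mathcal{T}).
\]
The last step is Chernoff's bound. For $\theta=0$ we have $P_\theta(\mathcal{T})=0$.

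Now $|\delta_\Pi|\leq m$, so $L(\delta_\Pi,\delta)\geq\ell(m,2m)\geq1/2$ wherever $|\delta|>2m$. Therefore $p_\Pi(|\delta|>2m)\leq2\varepsilon$. Integrating the display above with respect to $\Pi$ proves the lemma.
\end{proof}

We next record some properties of $T_t$. Given $\theta$, the coordinate $\theta_i'$ has mean $\theta_i+\gamma t$, variance $2\theta_it+\gamma t^2$, and Laplace transform
\[
\varphi(t,s)=(1+st)^{-\gamma}\exp\{-s\theta_i/(1+st)\}.
\]
This formula shows that $T_sT_t=T_{s+t}$. Also, $\varphi(t,s)$ is the generating function of the corresponding Poisson count at $1-s$, and $\partial_t\varphi=-s^2\partial_s\varphi-\gamma s\varphi$. This is the forward equation, in one coordinate, of the birth and death process with generator
\[
\mathcal{G}f(x)=\sum_{i=1}^d\big[(x_i+\gamma)\{f(x+e_i)-f(x)\}+x_i\{f(x-e_i)-f(x)\}\big].
\]
Hence $p_{\Pi T_t}$ is the law at time $t$ of this process started from $p_\Pi$, and likewise for any other initial measure. The process is reversible with respect to
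\[
M(x)=\prod_{i=1}^d\frac{\Gamma(x_i+\gamma)}{\Gamma(\gamma)\,x_i!},
\]
which is the marginal of the improper prior $\prod_i\theta_i^{\gamma-1}\dd\theta_i/\Gamma(\gamma)$. Relative to one factor of this prior, the density of $\theta_i'$ is
\begin{align}\label{eq:density}
t^{-\gamma}\e^{-(\theta_i+\theta_i')/t}\sum_{n=0}^\infty\frac{\Gamma(\gamma)(\theta_i\theta_i'/t^2)^n}{n!\,\Gamma(\gamma+n)}\leq t^{-\gamma},
\end{align}
because $\Gamma(\gamma+n)\geq\Gamma(\gamma)n!$.

The marginal of a regular measure is bounded above, and is bounded below by $b^{1+|x|}/\prod_ix_i!$ for some $b>0$. Its logarithm thus grows at most polynomially. This justifies the differentiations and summations by parts below.

\begin{proof}[Proof of Lemma \ref{lem:short}]
The function $H(y)=\KL(P_y\|\tilde p)$ is continuous on $\mathbb{R}_+^d$. In the interior, $\partial_iH(y)=\E_y\log\{y_i/\tilde\delta_i(X)\}$. For positive numbers $\lambda,a,w$ and a real number $v\leq w\lambda$, inequalities (\ref{eq:Fenchel}) and (\ref{eq:elem}) give
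\begin{align}\label{eq:velocity}
v\log(\lambda/a)\leq w\,\ell(\lambda,a)+v^2/(w\lambda).
\end{align}
Fix $\theta,\theta'\in\mathbb{R}_+^d$. Put $\xi_i=1+(\sqrt{\theta_i'}-\sqrt{\theta_i})^2$ and $t_0=1/|\xi|$. We join $\theta$ to $\theta'$ by two paths.

The first path is $y(t)=\theta+t\xi$ for $0\leq t\leq1$. For $t\geq t_0$, inequality (\ref{eq:velocity}) with $v=\xi_i$ and $w=1/t$ gives
\[
\frac{\dd}{\dd t}H(y(t))\leq\frac{R(y(t),\tilde\delta)}{t}+|\xi| .
\]
For $t<t_0$, we have $\xi_i\log\{y_i(t)/a\}\leq\xi_i\log\{y_i(t_0)/a\}\leq\ell(y_i(t_0),a)/t_0+\xi_i$. The last expression is nonnegative, and $P_{y(t)}(x)\leq\e P_{y(t_0)}(x)$ for every $x$. Thus
\[
\frac{\dd}{\dd t}H(y(t))\leq\e\Big\{\frac{R(y(t_0),\tilde\delta)}{t_0}+|\xi|\Big\}.
\]

On the second path, $\sqrt{y_i(t)}$ moves linearly from $\sqrt{\theta_i+\xi_i}$ to $\sqrt{\theta_i'}$ in unit time. Since $\theta_i'\leq2(\theta_i+\xi_i)$, we have $\dot y_i\leq2(\sqrt2-1)y_i\leq y_i$. Also $\dot y_i^2/y_i\leq16\xi_i$. Inequality (\ref{eq:velocity}) with $w=1$ bounds the derivative of $H(y(t))$ by $R(y(t),\tilde\delta)+16|\xi|$.

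Integrating the three bounds gives
\[
H(\theta')-H(\theta)\leq R(Q_{\theta,\theta'},\tilde\delta)+C|\xi| ,
\]
where $Q_{\theta,\theta'}$ is a measure on the two paths. It has mass $\log|\xi|+\e+1$ and does not depend on $\widetilde\Pi$.

Next, $\KL(P_y\|M)=\sum_ik(y_i)$, where
\[
k'(\lambda)=\log\lambda-\E\log(Y+\gamma)=\{r_\gamma(\lambda)-\gamma\}/\lambda .
\]
The first expression for $\lambda\leq1$, and the second for $\lambda>1$, show that $|k'(\lambda)|\leq C\lambda^{-1/2}$. Hence $\KL(P_y\|M)$ changes by at most $C|\xi|$ between $y=\theta$ and $y=\theta'$, and so
\begin{align}\label{eq:twopoint}
\E_\theta\log\frac{\tilde p}{M}-\E_{\theta'}\log\frac{\tilde p}{M}\leq R(Q_{\theta,\theta'},\tilde\delta)+C|\xi| .
\end{align}

Now draw $\theta$ from $\Pi$ and $\theta'$ from $T_1(\theta,\cdot)$, and let $Q_1$ be the expectation of $Q_{\theta,\theta'}$. Its moments are finite. The mean and variance of $\theta_i'$ show that $\E\xi_i\leq C$, so $\|Q_1\|\leq\log d+C$ by Jensen's inequality. Since $\tilde p\geq p_\Pi$, and since divergence from the invariant measure $M$ decreases along the process,
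\[
\sum_xp_\Pi\log\frac{\tilde p}{M}\geq\KL(p_\Pi\|M)\geq\KL(p_1\|M).
\]
The expectation of the left side of (\ref{eq:twopoint}) is therefore at least $\KL(p_1\|\tilde p)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:long}]
Let $G=B^{-1}\int_0^\infty\e^{-t/B}T_t\,\dd t$. Consider the Markov chain $(\vartheta_j)_{j\geq0}$ with kernel $G$ and initial law $\Pi$. Let $J\geq1$ be the first index with $|\vartheta_J|\geq8Km$.

From any state, the next total is stochastically at least $B$ times the product of two independent variables, a standard exponential and a gamma variable of shape $\gamma d$. The gamma variable exceeds $d$ with probability at least $c$. Each step thus ends the chain with probability at least $c\,\e^{-8K}$, and $\E J\leq C$.

Let $\Lambda(\cdot)=\E\sum_{j<J}1\{\vartheta_j\in\cdot\}$, and let $\Pi'$ be the law of $\vartheta_J$. Then $\Lambda$ is supported on $\{|\theta|\leq8Km\}$, and
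\begin{align}\label{eq:occupation}
\|\Lambda\|\leq C,\qquad \Lambda G-\Lambda=\Pi'-\Pi,\qquad \Pi'\leq\Lambda G .
\end{align}
Define
\[
Q_2=B\Lambda GT_1=\int_1^\infty\e^{-(t-1)/B}\Lambda T_t\,\dd t,\qquad q=p_{Q_2},\qquad p_2=p_{\Pi'T_1}.
\]
The measure $Q_2$ is regular, and
\begin{align}\label{eq:p2}
\|Q_2\|\leq CB,\qquad p_2\leq q/B,\qquad \sum_x|x|p_2(x)\leq Cm .
\end{align}
Given $|\vartheta_J|=\mu\geq8Km$, the total count under $p_2$ has mean $\mu+\gamma d$ and variance $3\mu+2\gamma d\leq4\mu$. Chebyshev's inequality gives $p_2(\mathcal{T}^{\mathrm c})\leq16/(8Km)\leq1/(2m)$.

Put $s_i(x)=\delta_{Q_2,i}(x)/(x_i+\gamma)-1$. Let $X+\gamma$ denote the estimator with coordinates $X_i+\gamma$. We use three claims, whose proofs come last.

\smallskip
\noindent\textit{Claim C1.} $s_i(x)\geq-1/2$ and $\sum_{x,i}q(x)(x_i+\gamma)\{s_i(x)_-\}^3\leq Cd$.

\noindent\textit{Claim C2.} $R(Q_2,X+\gamma)\geq(d/2)\|Q_2\|-Cd$.

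\noindent\textit{Claim C3.} $\sum_xq(x)^2/M(x)\leq C$.
\smallskip

We may assume that $R(Q_2,\tilde\delta)<\infty$. Let $f=\log(\tilde pM/q^2)$ and $g_i=\log\{\tilde\delta_i/(x_i+\gamma)\}$, so that $f(x+e_i)-f(x)=g_i-2\log(1+s_i)$. Integration by parts in $t$, combined with (\ref{eq:occupation}), gives $\sum_xq\,\mathcal{G}f=\sum_x(p_2-p_1)f$. Summation by parts in $x$ then gives
\begin{align}\label{eq:flux}
\sum_x(p_1-p_2)f=\sum_{x,i}q(x)(x_i+\gamma)\,s_i\{g_i-2\log(1+s_i)\}.
\end{align}
By the definition of the loss,
\begin{align}\label{eq:riskdiff}
R(Q_2,\tilde\delta)-R(Q_2,X+\gamma)=\sum_{x,i}q(x)(x_i+\gamma)\{\e^{g_i}-1-(1+s_i)g_i\}.
\end{align}
For $s\geq-1/2$, inequality (\ref{eq:Fenchel}) with $a=g$ and $b=2s$ yields
\[
s\{g-2\log(1+s)\}-\{\e^g-1-(1+s)g\}\leq\ell(1+2s,1)-2s\log(1+s).
\]
The right side is continuous on $[-1/2,\infty)$ and vanishes at $s=0$. Its derivative is $2\{\log(1+v)-v\}$ with $v=s/(1+s)$, which is nonpositive and is $\mathrm{O}(s^2)$ near zero. The right side is therefore at most $C(s_-)^3$. From (\ref{eq:flux}), (\ref{eq:riskdiff}), and Claims C1 and C2,
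\begin{align}\label{eq:key}
\sum_x(p_1-p_2)f\leq R(Q_2,\tilde\delta)-\frac d2\|Q_2\|+Cd .
\end{align}

By Claim C3 and Jensen's inequality,
\[
\sum_xp_1f=\KL(p_1\|q^2/M)-\KL(p_1\|\tilde p)\geq-C-\KL(p_1\|\tilde p).
\]
By (\ref{eq:p2}),
\[
\sum_xp_2f\leq-\KL(p_2\|\tilde p)-\KL(p_2\|M)-2\log B .
\]
Comparing $p_2$ with the probability $(1+B)^{-\gamma d}(1+1/B)^{-|x|}M(x)$ and using (\ref{eq:p2}) again, we find $-\KL(p_2\|M)\leq\gamma d\log B+Cd$. Substituting these bounds into (\ref{eq:key}) proves the lemma, since $\gamma d-2=\kappa-1$.

\medskip
It remains to prove the claims. For Claim C1, regard $t\geq1$ and the vector $N$ in the definition of $T_t$ as latent variables of the mixture $Q_2$. Given $(t,N,X)$, the mean of the $i$th Poisson parameter is $t(X_i+\gamma+N_i)/(1+t)$. Hence $s_i(X)$ is the conditional expectation, given $X$, of
\[
W_i=\frac{tN_i-X_i-\gamma}{(1+t)(X_i+\gamma)}\geq-\frac1{1+t}\geq-\frac12 .
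\]
Given $(t,N)$, the variable $X_i+\gamma-tN_i$ has mean $\gamma(1+t)$ and variance $t(1+t)(\gamma+N_i)$. Therefore
\[
\E\big[(X_i+\gamma)\{(W_i)_-\}^3\mid t,N\big]
\leq\frac1{(1+t)^3}\,\E\Big[\frac{\{(X_i+\gamma-tN_i)_+\}^2}{X_i+\gamma}\ \Big|\ t,N\Big]\leq\frac{C}{(1+t)^2}.
\]
Indeed, the last expectation equals $\gamma(1+t)$ if $N_i=0$, and for $N_i\geq1$ its denominator may be replaced by $tN_i$. Jensen's inequality and integration over $t$ prove Claim C1.

By (\ref{eq:rgamma}) and (\ref{eq:density}),
\[
\frac d2\|Q_2\|-R(Q_2,X+\gamma)\leq Cd\,\|\Lambda\|\int_1^\infty t^{-\gamma}\dd t\int_0^\infty\frac{\lambda^{\gamma-1}}{(1+\lambda)^2}\dd\lambda .
\]
Both integrals are finite because $1<\gamma<2$. This proves Claim C2.

Finally, (\ref{eq:density}) gives $p_{\Lambda T_t}\leq\|\Lambda\|t^{-\gamma d}M$, and so $\sum_xp_{\Lambda T_t}^2/M\leq\|\Lambda\|^2t^{-\gamma d}$. Minkowski's inequality yields
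\[
\Big(\sum_xq^2/M\Big)^{1/2}\leq\|\Lambda\|\int_1^\infty t^{-\gamma d/2}\dd t\leq C,
\]
where we used $d\geq2$. This proves Claim C3.
\end{proof}

\section{A Bayes estimator with the optimal order}\label{sec:upper}

The estimator is the product of a coordinatewise rule $\phi$ and a factor that depends on the total count. It involves two small absolute constants, $\eta>0$ and $h>0$, which are fixed in Lemmas \ref{lem:phi} and \ref{lem:tau}.

Let $\beta=(\gamma-3/5)/2\approx0.404$. Define
\begin{align}\label{eq:sigma}
\sigma(x)=\frac{\Gamma(x+1)^2}{\Gamma(x+7/5)}+2\eta\,\Gamma(x+3/5+\beta)+\eta^2\,\Gamma(x+\gamma)\qquad(x\geq1),
\end{align}
and $\sigma(0)=\sigma(1)/0.499$. Let $\phi(x)=\sigma(x+1)/\sigma(x)$. For $z\geq0$, let
\[
\tau_1(z)=\frac d2\Big(\frac1{z+2}-\frac1{z+2+h^3d}\Big),\qquad
\tau_2(z)=\frac{2\kappa}{z+1+h^{-1}d^\beta(z+d)^{1-\beta}},
\]
and $\tau=2\rho\tau_1+\tau_2$. The estimator is
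\[
\hat\theta_{\rho,i}(X)=\e^{-\tau(Z)}\phi(X_i),\qquad i=1,\ldots,d .
\]
It does not involve $B$. The term $\tau_1$ shrinks very strongly when $Z$ is small compared with $d$, and it produces the factor $d^{-\rho d}$. The term $\tau_2$ acts when $Z$ is large, and it produces the factor $B^{1-\gamma d}$.

\subsection{Main results for the estimator}

\begin{thm}\label{thm:risk}
For $d\geq2$ and $\rho\geq1/2$, we have $\hat\theta_\rho\in\cD_\rho$. In particular, $\hat\theta_{1/2}$ is minimax on $\mathbb{R}_+^d$.
\end{thm}

\begin{thm}\label{thm:upper}
For $d\geq2$ and $\rho\geq1/2$, the estimator $\hat\theta_\rho$ is Bayes with respect to a proper prior on $\mathbb{R}_+^d$. For every $B\geq1$,
\[
\cR(\Theta_B,\hat\theta_\rho)\leq\e^{Cd}\,d^{-\rho d}\,B^{1-\gamma d},
\]
where $C$ depends only on $\rho$.
\end{thm}

Together with Theorem \ref{thm:lower}, these theorems give (\ref{eq:main}) and its counterpart for $\cD_\rho$.

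\begin{cor}\label{cor:main}
There is an absolute constant $C$ such that, for all $d\geq2$ and $B\geq1$,
\[
\Big|\log\inf_{\delta\in\cD_{1/2}}\cR(\Theta_B,\delta)+\frac d2\log d+\Big\{\Big(1+\frac1{\sqrt6}\Big)d-1\Big\}\log B\Big|\leq Cd .
\]
For each $\rho\geq1/2$, there is a constant $C_\rho$ such that, for all $d\geq2$,
\[
\Big|\log\inf_{\delta\in\cD_\rho}\cR(\Theta_1,\delta)+\rho d\log d\Big|\leq C_\rho d .
\]
\end{cor}

\begin{rem}\label{rem:JS}
The estimators in \citet{YK} are $\hat\theta_{\mathrm J,i}=X_i+1/2$ and $\hat\theta_{\mathrm{JS}}=(Z+1)\hat\theta_{\mathrm J}/(Z+d/2)$. Lemma 1 of \citet{Li} states that $\lambda\E\log\{(Y+1/2)/\lambda\}>-0.02$ for all $\lambda>0$, so $\hat\theta_{\mathrm J}\in\cD_{0.52}$. The same holds for $\hat\theta_{\mathrm{JS}}$, whose risk is no larger when $d\geq2$.

No sharper analysis of $\hat\theta_{\mathrm{JS}}$ could reach the order in Corollary \ref{cor:main}. Multiplying it by $m/(m+1)$ lowers its risk by $(|\theta|+1)/(m+1)-|\theta|\log(1+1/m)$, and hence
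\[
\cR(\Theta_B,\hat\theta_{\mathrm{JS}})\geq\ell(m,m+1)\geq\frac1{2(Bd+1)} .
\]
\end{rem}

\begin{rem}\label{rem:Gauss}
Appendix B of \citet{YK} treats $X\sim\mathcal{N}(\theta,I_d)$ with squared error loss, where $\Theta$ is the ball of radius $\sqrt d$. There, decay faster than exponential is impossible. Suppose that $\delta$ has risk at most $\rho d$ on $\mathbb{R}^d$. For $\theta\in\Theta$, take $\theta'$ on the same ray with norm $(2+\sqrt\rho)\sqrt d$. Then $\E_{\theta'}\mathrm{dist}(\delta,\Theta)\geq\sqrt d$, and the Cauchy--Schwarz inequality gives
\[
\E_\theta\,\mathrm{dist}(\delta,\Theta)^2\geq d\exp\{-(2+\sqrt\rho)^2d\}.
\]
Projection onto $\Theta$ lowers the risk at every $\theta\in\Theta$ by at least this amount.
\end{rem}

\subsection{Proofs of theorems}

We use two lemmas, which are proved in Appendices \ref{app:phi} and \ref{app:tau}. Write $A(x)=\phi(x)-x$.

\begin{lem}\label{lem:phi}
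We have $3/5\leq A(x)\leq\gamma$ for $x\geq1$. If $\eta>0$ is sufficiently small, there are a bounded function $S$ on $\mathbb{N}$ and a constant $C_0>0$ such that
\[
r_\phi(\lambda)\leq\frac12-\E S(Y),\qquad S(x)+tA(x)\geq t\chi(t)
\]
for all $\lambda\geq0$, $x\in\mathbb{N}$, and $t\in[0,1]$. Here $\chi(t)=\max\{1/2,\ \gamma-C_0t^\beta\}$.
\end{lem}

\begin{lem}\label{lem:tau}
Let $\rho=1/2$, and let $h>0$ be sufficiently small, depending only on $C_0$. For all integers $d\geq2$ and $z\geq1$,
\[
z\tau(z-1)\leq t\{z+d\chi(t)\},\qquad\text{where } t=1-\e^{-\tau(z)} .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
First let $\rho=1/2$, and put $t=1-\e^{-\tau(Z)}$. The loss decomposes as
\[
L(\theta,\hat\theta_{1/2})=\sum_i\ell(\theta_i,\phi(X_i))+|\theta|\tau(Z)-t\sum_i\phi(X_i).
\]
We have $|\theta|\E_\theta\tau(Z)=\E_\theta[Z\tau(Z-1)]$, where the integrand is zero at $Z=0$. Lemmas \ref{lem:phi} and \ref{lem:tau} give
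\begin{align*}
R(\theta,\hat\theta_{1/2})-\frac d2
&\leq\E_\theta\Big[Z\tau(Z-1)-tZ-\sum_i\{S(X_i)+tA(X_i)\}\Big]\\
&\leq\E_\theta\big[Z\tau(Z-1)-t\{Z+d\chi(t)\}\big]\leq0 .
\end{align*}
For $\rho>1/2$, the additional factor $\exp\{-(2\rho-1)\tau_1(Z)\}$ raises the risk by at most $(2\rho-1)\E_\theta[Z\tau_1(Z-1)]\leq(\rho-1/2)d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
First, we identify the prior. The first term in (\ref{eq:sigma}) is proportional to the $x$th moment of the product of a standard exponential variable and an independent $\mathrm{Beta}(1,2/5)$ variable. The other two terms are proportional to gamma moments. If (\ref{eq:sigma}) were also used at $x=0$, we would have $\phi(0)\geq5/7$. Our choice of $\sigma(0)$ therefore adds a positive atom at zero. Thus $\sigma(x)/\sigma(0)=\E\,\Xi^x$ for a random variable $\Xi\geq0$ with $\Pr(\Xi=0)=c>0$.

We use two facts from \citet{SSV}. The reciprocal of a positive Bernstein function is completely monotone. Also, if $\Phi$ is a Bernstein function with $\Phi(0+)=0$, then $\e^{-\Phi}$ is the Laplace transform of a probability on $[0,\infty)$.

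By the first fact, $\tau_2$ is completely monotone. So is $\tau_1$, which is the Laplace transform of $(d/2)\e^{-2y}(1-\e^{-h^3dy})$. Since $\tau(0)<\infty$ and $\tau(\infty)=0$, we can write $\tau(z)=\int\e^{-zy}\nu(\dd y)$ with a finite measure $\nu$ on $(0,\infty)$. The Bernstein function
\[
\Phi(z)=\int\frac{1-\e^{-zy}}{1-\e^{-y}}\,\nu(\dd y)
\]
equals $\sum_{j<z}\tau(j)$ for $z\in\mathbb{N}$. By the second fact, $\e^{-\Phi(z)}=\E U^z$ for a random variable $U\in(0,1]$.

Let $\Xi_1,\ldots,\Xi_d$ be independent copies of $\Xi$, independent of $U$. Let $\Pi^*$ have density $\e^{|\theta|}$ with respect to the law of $(U\Xi_1,\ldots,U\Xi_d)$. Then $\Pi^*(\{0\})\geq\e^{-Cd}$, and the marginal of $\Pi^*$ is
\[
p^*(x)=\e^{-\Phi(|x|)}\prod_{i=1}^d\frac{\sigma(x_i)}{\sigma(0)\,x_i!}.
\]
The posterior mean is therefore $\hat\theta_\rho$.

\medskip
Next, we bound the tail of $p^*$. Since $\sigma(x)\leq C\Gamma(x+\gamma)$, we have $p^*(x)\leq\e^{Cd-\Phi(|x|)}M(x)$. Moreover,
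\[
\sum_{|x|=z}M(x)=\prod_{j=1}^z\Big(1+\frac\kappa j\Big)\leq\exp\int_0^z\log\Big(1+\frac\kappa y\Big)\dd y\leq\e^{Cd}\Big(1+\frac zd\Big)^\kappa .
\]
As $\tau$ is decreasing, $\Phi(z)\geq\int_0^z\tau$ for $z\in\mathbb{N}$. For $z\geq d/32$,
\begin{align*}
\int_0^z\tau_1&=\frac d2\log\frac{(z+2)(2+h^3d)}{2(z+2+h^3d)}\geq\frac d2\log d-Cd,\\
\int_0^z\tau_2&\geq\int_d^{z+d}\frac{2\kappa\,\dd y}{y+h^{-1}d^\beta y^{1-\beta}}
=\frac{2\kappa}\beta\log\frac{(1+z/d)^\beta+h^{-1}}{1+h^{-1}}\geq2\kappa\log\Big(1+\frac zd\Big)-Cd .
\end{align*}
For such $z$, it follows that $\sum_{|x|=z}p^*(x)\leq\e^{Cd}d^{-\rho d}(1+z/d)^{-\kappa}$. Since $\kappa>1.8$, this is summable. Hence $\Pi^*$ is finite, and
\begin{align}\label{eq:tailstar}
\sum_{|x|\geq m/32}p^*(x)\leq\e^{Cd}d^{-\rho d}B^{1-\kappa}.
\end{align}

\medskip
Finally, we cut the prior off. We use a squared cutoff function, as in \citet{BH}, which gains a further factor $1/B$. Let
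\[
f(y)=\min\{1,(2-2\sqrt{y/m})_+\},\qquad \Pi_B(\dd\theta)=f(|\theta|)^2\Pi^*(\dd\theta).
\]
This measure is supported on $\Theta_B$, and $\|\Pi_B\|\geq\Pi^*(\{0\})\geq\e^{-Cd}$.

Write $\delta=\hat\theta_\rho$, and take conditional expectations under the posterior of $\Pi^*$. Abbreviate $f=f(|\theta|)$, $\bar f=\E[f\mid x]$, and $\Delta=f(|\theta|)-f(|x|)$. Wherever $p_{\Pi_B}(x)>0$,
\begin{align}
p_{\Pi_B}(x)\,\ell(\delta_{\Pi_B,i},\delta_i)
&\leq p^*(x)\,\frac{\{\E[(f^2-\bar f^2)(\theta_i-\delta_i)\mid x]\}^2}{\E[f^2\mid x]\,\delta_i}\nonumber\\
&\leq\frac{4p^*(x)}{\delta_i}\,\E[(f-\bar f)^2(\theta_i-\delta_i)^2\mid x]\nonumber\\
&\leq\frac{8p^*(x)}{\delta_i}\,\E\big[\Delta^2\{(\theta_i-\delta_i)^2+\mathrm{Var}(\theta_i\mid x)\}\mid x\big].\label{eq:cov}
\end{align}
The first line uses (\ref{eq:elem}). The second uses the Cauchy--Schwarz inequality and $\E[(f+\bar f)^2\mid x]\leq4\E[f^2\mid x]$. The third uses $(f-\bar f)^2\leq2\Delta^2+2\E[\Delta^2\mid x]$.

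We have $\tau(0)\leq Cd$ and $z\tau(z)\leq Cd$. Hence $\delta_i\geq\e^{-Cd}(x_i+1)$ and $|\delta_i-x_i|\leq Cd$. It follows that $\mathrm{Var}(\theta_i\mid x)/\delta_i(x)=\delta_i(x+e_i)-\delta_i(x)\leq Cd$. With $V_i=1+(\theta_i-X_i)^2/(X_i+1)$, Lemma \ref{lem:dual} and (\ref{eq:cov}) now give
\begin{align}\label{eq:regret}
\cR(\Theta_B,\hat\theta_\rho)\leq\e^{Cd}\sum_{i=1}^d\int\E_\theta[\Delta^2V_i]\,\Pi^*(\dd\theta).
\end{align}
In view of (\ref{eq:tailstar}), it suffices to prove that, for every $\theta$,
\begin{align}\label{eq:local}
\E_\theta[\Delta^2V_i]\leq Cm^{-1}P_\theta(Z\geq m/32).
\end{align}

Suppose that $|\theta|\geq m/16$. The Poisson fourth moment gives $\E_\theta(\sqrt Z-\sqrt{|\theta|})^4\leq C$. Likewise $\E_\theta V_i^2\leq C$; for $\theta_i\geq1$, this follows from
\[
\E_\theta\frac{(\theta_i-X_i)^4}{(X_i+1)(X_i+2)}\leq\theta_i^{-2}\,\E_\theta(\theta_i+2-X_i)^4 .
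\]
Since $\Delta^2\leq4(\sqrt Z-\sqrt{|\theta|})^2/m$, the left side of (\ref{eq:local}) is at most $C/m$. Also $P_\theta(Z\geq|\theta|/2)\geq c$ by the Paley--Zygmund inequality, because $|\theta|\geq1/8$. This proves (\ref{eq:local}) in this case.

Suppose that $|\theta|<m/16$. Then $\Delta=0$ unless $Z>m/4$, and on that event $\Delta^2V_i\leq2Z^2$. With $z_0=\lceil m/8\rceil$, we have $P_\theta(Z=z)\leq2^{z_0-z}P_\theta(Z=z_0)$ for $z\geq z_0$. Since $\sum_{z>m/4}z^22^{z_0-z}\leq C/m$, inequality (\ref{eq:local}) holds here too.
\end{proof}

\section{Discussion and conclusions}\label{sec:disc}

For $d\geq2$ and $B\geq1$, we have found the best $\varepsilon$-admissibility on $\Theta_B$ of an estimator that is minimax on the whole orthant, up to a factor $\e^{\mathrm{O}(d)}$. The two factors in (\ref{eq:main}) have different sources. The factor $d^{-d/2}$ is the cost of moving a parameter from the boundary of the orthant into its interior (Lemma \ref{lem:short}). The factor $B^{1-\gamma d}$ comes from moving it out of the ball (Lemma \ref{lem:long}), where the second-order term $F$ of the risk is decisive.

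We have not optimized the constants. The comparison with $\hat\theta_{\mathrm{JS}}$ is therefore asymptotic in $d$ or $B$, and says little about moderate values. The coefficient of the $\mathrm{O}(d)$ term remains undetermined. For $\rho>1/2$, our bounds agree when $B$ stays bounded, but they do not determine the order as $B\to\infty$.

\appendix

\section{Calculation for Lemma \ref{lem:phi}}\label{app:phi}

Denote the three terms of (\ref{eq:sigma}) by $\sigma_0,\sigma_1,\sigma_2$. They satisfy $\sigma_j(x+1)=(x+a_j)\sigma_j(x)$, where
\[
a_0=\frac35+\frac4{25x+35},\qquad a_1=\frac35+\beta,\qquad a_2=\frac35+2\beta=\gamma .
\]
For $x\geq1$, we thus have $A(x)=\sum_jw_j(x)a_j$ with weights $w_j=\sigma_j/\sigma$. In particular, $3/5\leq A(x)\leq\gamma$.

Define $V(1)=0.29$, $V(2)=-0.028$, $V(3)=-0.015$, and $V(x)=0$ otherwise. Put $S=V-D_\phi$. For $\lambda\geq0$,
\[
0.29-0.014\lambda-0.0025\lambda^2\leq0.36-0.04\lambda\leq\frac1{1+\lambda}.
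\]
The first inequality holds because $0.026^2<4(0.0025)(0.07)$. The second is the tangent line bound at $\lambda=4$. Therefore
\[
\E V(Y)\leq\frac{\lambda\e^{-\lambda}}{1+\lambda}\leq\lambda\int_\lambda^\infty\frac{\e^{-y}}y\dd y ,
\]
where the last step is Jensen's inequality. By (\ref{eq:unbiased}), $r_\phi(\lambda)\leq1/2-\E S(Y)$ for every $\eta$.

We next show that, for sufficiently small $\eta$,
\begin{align}\label{eq:slack}
S(x)\geq c(1+x)^{-1-\beta}\qquad(x\in\mathbb{N}).
\end{align}
At $x=0$, we have $S(0)=0.001$ for every $\eta$.

Consider large $x$. All remainders in this paragraph are uniform in $\eta\in[0,1]$. Put $y=\eta x^\beta/(1+\eta x^\beta)$. By Stirling's formula,
\[
(w_0,w_1,w_2)=\big((1-y)^2,\ 2y(1-y),\ y^2\big)+\mathrm{O}(1/x).
\]
Also $w_j(x+1)=w_j(x)(x+a_j)/\{x+A(x)\}$. Consequently,
\begin{align}\label{eq:A}
A(x)=\tfrac35(1-y)+\gamma y+\mathrm{O}(1/x),\qquad A(x+1)-A(x)=\frac{2\beta^2y(1-y)}x+\mathrm{O}(x^{-2}).
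\end{align}
The quadratic $F$ satisfies $F(3/5)=-1/300$ and $F(\gamma)=0$, so
\[
F\big(\tfrac35(1-y)+\gamma y\big)=-\frac{1-y}{300}-2\beta^2y(1-y).
\]
By (\ref{eq:expansion}),
\[
D_\phi(x+1)=-\frac{1-y}{300x}+\mathrm{O}(x^{-2})\leq-\frac{x^{-1-\beta}}{600}+\mathrm{O}(x^{-2}).
\]
Since $\beta<1$, inequality (\ref{eq:slack}) holds for all $x\geq x_0$, where $x_0$ does not depend on $\eta\in[0,1]$.

For the finitely many $x$ with $1\leq x<x_0$, it suffices by continuity to show that $S(x)>0$ at $\eta=0$. In that case $\phi(0)=0.499$, and $\phi(x)=(x+1)^2/(x+7/5)$ for $x\geq1$. Direct evaluation gives
\begin{align*}
D_\phi(1)&=\tfrac16+\psi(1)-\log0.499\approx0.2846<V(1),\\
D_\phi(2)&=\tfrac5{34}+2\{\psi(2)-\log\tfrac53\}\approx-0.0290<V(2),\\
D_\phi(3)&=\tfrac3{22}+3\{\psi(3)-\log\tfrac{45}{17}\}\approx-0.0156<V(3).
\end{align*}
For $x\geq4$, we use $\log(1+u)\leq u-u^2/2+u^3/3$ with $u=2/(5x)$, together with the bound $\psi(x)\leq\log x-1/(2x)-1/(12x^2)+1/(120x^4)$ \citep[Section 5.11]{NIST}. They give
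\[
xD_\phi(x)\leq-\frac1{300}-\frac{28}{125x+175}+\frac8{375x}+\frac1{120x^2}<0 .
\]
This proves (\ref{eq:slack}). We now fix such an $\eta>0$.

It remains to bound $S(x)+tA(x)$. For $x\geq1$, it is at least $3t/5$. For $x=0$, it equals $0.001+0.499t\geq t/2$. Furthermore, (\ref{eq:A}) gives $A(x)\geq\gamma-C(1+x)^{-\beta}$ for all $x$, so
\[
S(x)+tA(x)-t\gamma\geq(1+x)^{-\beta}\Big(\frac c{1+x}-Ct\Big).
\]
The right side is negative only if $1/(1+x)<Ct/c$, and it is then at least $-C_0t^{1+\beta}$. \qed

\section{Calculation for Lemma \ref{lem:tau}}\label{app:tau}

Assume $h\leq1/12$. Here $\tau=\tau_1+\tau_2$. A function without an argument is evaluated at $z$, and a superscript $-$ denotes evaluation at $z-1$. The definitions give
\begin{align}\label{eq:taubasic}
\tau_1=\frac{h^3d^2}{2(z+2)(z+2+h^3d)},\qquad z\tau_1^-\leq\frac d2\cdot\frac{h^3d}{z+h^3d},\qquad \tau_2\leq\tau_2^-\leq3h .
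\end{align}
We also have $\tau_1^-/\tau_1\leq\{1+1/(z+1)\}^2\leq1+2/z$ and $\tau_2^-/\tau_2\leq1+1/z$. Thus
\begin{align}\label{eq:ratio}
z(\tau^-/\tau-1)\leq1+\tau_1/\tau\leq2 .
\end{align}

\smallskip
\noindent\textit{Case $1\leq z\leq h^3d$.}
Here $\tau_1\geq d/(24z)$, so $t\geq1-1/\tau\geq1-24z/d$. By (\ref{eq:taubasic}),
\[
z\tau^-\leq\frac d2-\frac z{4h^3}+3hz\leq\frac d2-12z\leq\frac{td}2\leq t\{z+d\chi(t)\}.
\]

\smallskip
\noindent\textit{Case $h^3d<z\leq hd$.}
Now $z\tau^-\leq d/4+z$. From $1/t\leq1+1/\tau$, inequality (\ref{eq:ratio}), and $z\geq1$, we obtain
\[
z\tau^-/t-z\leq z\tau^-+2\leq d/4+3z\leq d/2\leq d\chi(t).
\]

\smallskip
\noindent\textit{Case $z>hd$.}
Put $y=z/d>h$, $\zeta=\min\{h,1/y\}$, and $\omega=1/(1+hy^\beta)$. Then
\[
\tau_1\leq\frac{h^3}{2y^2}\leq\zeta,\qquad \frac{h^2}{4y}\leq\tau_2\leq3\zeta,\qquad z\tau_1^-\leq d\zeta,\qquad z\tau_2^-\leq2\kappa(1-\omega).
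\]
The lower bound on $\tau_2$ holds because its denominator is at most $2h^{-1}d(y+1)\leq4h^{-2}dy$, while $2\kappa\geq d$. It follows that $\tau_1/\tau_2\leq2h/y\leq1/(hy^\beta)$, and hence $\tau_1/\tau\leq\omega$. Using $1/t\leq1/\tau+1/2+\tau$, inequality (\ref{eq:ratio}), and $z\tau^-\leq4d$, we find
\[
z\tau^-/t-z\leq1+\omega+\kappa(1-\omega)+17d\zeta=\gamma d-(\gamma d-2)\omega+17d\zeta .
\]
Since $d\geq2$, we have $\gamma d-2\geq(\gamma-1)d$. Moreover,
\[
\omega\geq\tfrac12\min\{1,1/(hy^\beta)\}\geq\tfrac12(\zeta/h)^\beta .
\]
Choose $h$ so small that $(\gamma-1)h^{-\beta}/2\geq17+4C_0$. Since $\zeta\leq\zeta^\beta$ and $t\leq\tau\leq4\zeta$, we conclude that
\[
z\tau^-/t-z\leq d(\gamma-4C_0\zeta^\beta)\leq d(\gamma-C_0t^\beta)\leq d\chi(t).
\]
This proves the lemma. \qed

\end{document}
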